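# RETAKE LOTTERIES: WORST-CASE OPTIMAL SUBSIDIES IN STRATEGIC CLASSIFICATION WITH PRIVATE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much improvement a subsidy budget can guarantee when agents can game a classifier and their costs are private. Agents are risk neutral, costs are linear, and the decision and the label depend on one score. Improvement effort is observable. Gaming is hidden and persistent, and costs at least a known fraction $\kappa$ of improvement. We give a mechanism that tests every agent once and then allocates subsidized retakes by lottery. No agent games. The mechanism obtains a fraction $1-e^{-\kappa}$ of the improvement available to a designer who knows every agent's type. It exceeds that designer's budget by at most $1-\kappa$ per capita, where acceptance is worth $1$. No mechanism guarantees a larger fraction, whatever its number of tests or its constant excess budget.

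The second test is essential. If improvement costs vary by a factor $H>1$, single-test mechanisms guarantee at most $H^{1-1/\kappa}$, while the best guarantee with two or more tests is $\Theta(\min\{1,\kappa+\sqrt{\kappa/\ln H}\})$. When the label and the classifier share a threshold and all agents have cost ratio $\kappa<1$, a budget-balanced lottery attains perfect accuracy and a fraction $\kappa/(1+\kappa)$.

## 1 INTRODUCTION

This paper studies subsidies for strategic classification when the designer does not know what effort costs each agent. Agents facing a classifier can improve their true qualification or merely game their features (Hardt et al., 2016; Miller et al., 2020). In a single interaction, no monotone classifier induces an improvement that has a cheaper gaming substitute (Kleinberg & Raghavan, 2020). Jin et al. (2022) respond by discounting improvement until it is as cheap as gaming. Their discount is computed from the agents' costs, which are public within each group. They also show how a third party can finance it by taxing the principal's gain in accuracy.

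The cost of effort is usually private. A subsidy that compensates one agent then leaves a profit to an agent with lower costs. That agent can game its way into eligibility and collect the subsidy without becoming qualified. We ask how much of the power of subsidies survives this problem, and which mechanism preserves the most.

Our contributions are as follows, all in the single-score, linear-cost model of Section 2. There, $\kappa$ is a lower bound on the ratio of gaming cost to improvement cost, and $H$ bounds the spread of improvement costs. Guarantees are worst-case fractions of a fully informed designer's improvement. Items 1 to 3 allow a constant additive excess in the budget.

1. The optimal guarantee over all mechanisms is exactly $1-e^{-\kappa}$. A two-test *retake lottery* attains it and removes all gaming (Theorems 3.1 and 3.2).
2. With one test, the optimal guarantee lies between $\frac12H^{-1/\kappa}$ and $H^{1-1/\kappa}$. This class contains the discount and transfer mechanisms of Jin et al., and all randomized menus of them (Theorem 3.3).
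3. With two or more tests and bounded spread, the optimal guarantee is $\Theta(\min\{1,\kappa+\sqrt{\kappa/\ln H}\})$ (Theorem 3.4).
4. Suppose the label and the classifier share a threshold, and all agents have cost ratio $\kappa<1$. Then a tax on the principal finances the lottery. In contrast, an arbitrarily small cost spread can drive the surplus of every single-test mechanism arbitrarily close to zero or below (Theorems 4.1 and 4.2).

Two ingredients come from other fields. Anari et al. (2014) proved that $1-1/e$ is the optimal ratio for budget-feasible procurement (Singer, 2010) in large markets, where sellers' values are public. We adapt their logarithmic allocation rule and their hard cost distribution, and our ratio equals theirs at $\kappa=1$. Selecting participants with small probability to deter manipulation of a baseline appears in demand response (Muthirayan et al., 2017; Vuelvas et al., 2018). In Muthirayan et al., the price of manipulation is public and the lower bound concerns linear rewards and penalties. Here that price is private, there are no penalties, and the impossibility results cover arbitrary interaction.

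Within strategic classification, Hu et al. (2019) and Chen et al. (2025) study subsidies that scale an agent's cost by a constant. The retake lottery creates such an incentive without observing the cost. Other approaches rely on audits (Estornell et al., 2023; Ebrahimi & Franceschetti, 2026) or on improvement accumulating over time (Harris et al., 2021; Huang et al., 2026). We use neither. Randomized decisions as a defense against manipulation, without subsidies, are studied by Braverman & Garg (2020) and Perez-Richet & Skreta (2022).

## 2 MODEL FOR SUBSIDIZED CLASSIFICATION WITH PRIVATE COSTS

**Scores and Labels.** We use the model of Jin et al. (2022) in its case $\boldsymbol w=\boldsymbol\theta$, where the classifier and the label depend on the same linear score. An agent with attribute $\boldsymbol x$ has true score $r=\boldsymbol\theta^T\boldsymbol x$. Since costs are linear, its action costs can be summarized by two numbers $c,g>0$. These are the least costs of one unit of score through improvement and through gaming.

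An agent who improves by $a\ge0$ and games by $b\ge0$ pays $ca+gb$ and displays the score $z=r+a+b$. It is qualified with probability $l(r+a)$ and accepted with probability $f(z)$. Both $l,f:\mathbb R\to[0,1]$ are nondecreasing and right-continuous. Agents are risk neutral and value acceptance at $1$. Without subsidies, an agent obtains
$$u_C=\max_{a,b\ge0}\ f(r+a+b)-ca-gb .$$

**Private Costs.** The type $t=(r,c,g)$ is private. There is a unit mass of agents with finitely many types, and the designer knows their distribution. We assume that $g\ge\kappa c$ for every type, for a known $\kappa\in(0,1]$. With one action of each kind and $g\le c$, the ratio $g/c$ is the substitutability of Kleinberg & Raghavan (2020). The *spread* of a population is $\max c/\min c$.

**Mechanisms.** A mechanism $G$ holds finitely many tests. Before test $k$, the parties may exchange messages and the designer may randomize. The agent then chooses $a^k,b^k\ge0$. The designer observes $a^k$, as it must in order to discount improvement, together with
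$$z^k=r+\sum_{j\le k}(a^j+b^j).$$
At the end, the designer issues a decision in $[0,1]$ and a nonnegative subsidy. Both may depend on the whole transcript.

Each type plays an optimal strategy, with ties broken as the designer suggests. The mechanism is individually rational (IR) if every type obtains at least $u_C$. We write $\mathrm{Sub}(G)$ for the expected subsidy and
$$\triangle Q(G)=\mathbb E\Big[l\Big(r+\sum_k a^k\Big)-l(r)\Big]$$
for the quality gain. All mechanisms that we construct decide by applying $f$ to the last observed score.

**The Informed Designer.** Our benchmark observes types and dictates actions. It assigns each type a pair $(a^*,b^*)$, possibly by a finite lottery, and pays only the compensation
$$s=u_C-\big[f(r+a^*+b^*)-ca^*-gb^*\big]\ge0 .$$
Let $\mathrm{OPT}(B)$ be the supremum of $\mathbb E[l(r+a^*)-l(r)]$ subject to $\mathbb E[s]\le B$.

**Guarantees.** A class of mechanisms *guarantees* $R$ if there is a constant $A$ with the following property. For all $f$, $l$, $B>0$ and all populations with $g\ge\kappa c$ and spread at most $H$, some IR mechanism in the class satisfies
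$$\mathrm{Sub}(G)\le B+A,\qquad \triangle Q(G)\ge R\cdot \mathrm{OPT}(B).$$
Let $R_1(\kappa,H)$, $R_2(\kappa,H)$ and $R_\infty(\kappa,H)$ be the suprema of the guarantees with one test, two tests and any finite number of tests. We write $H=\infty$ when the spread is unrestricted.

A *threshold instance* has $f=l=\mathbf 1\{\cdot\ge\tau\}$ and $g=\kappa c$ for every type. All our impossibility results use threshold instances with one feature, one improvement action and one gaming action.

## 3 OPTIMAL MECHANISM UNDER PRIVATE COSTS

Throughout, let $\rho=1-e^{-\kappa}$. Proofs are in the appendix.

> **ALGORITHM 1: Retake lottery**
>
> 1. Test the agent and observe $z^1$.
> 2. With probability $1-\kappa$, stop. The decision is $f(z^1)$ and there is no subsidy.
> 3. Otherwise, draw and announce a price $p\ge0$, and test again. The decision is $f(z^2)$ and the subsidy is
> $$\Big(\frac1\kappa-1\Big)\big[f(z^1+a^2)-f(z^1)\big]+p\,\big[l(z^1+a^2)-l(z^1)\big].\tag{1}$$

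Let $G_\lambda$ be the retake lottery whose price has density $\frac{1}{\kappa(\lambda-p)}$ on $[0,\rho\lambda]$.

**Theorem 3.1.** *For every $f$, $l$, $B>0$ and population with $g\ge\kappa c$, there is $\lambda>0$ such that $G_\lambda$ is IR and has the following properties.*

1. *No agent games. Gaming is strictly suboptimal for every type with $g>\kappa c$.*
2. $\mathrm{Sub}(G_\lambda)\le B+(1-\kappa)\,\mathbb E[1-f(r)]$.
3. $\triangle Q(G_\lambda)\ge(1-e^{-\kappa})\,\mathrm{OPT}(B)$.

An agent who games the first test pays for it with certainty. An agent who waits pays for improvement only after winning the lottery. In expectation, improvement therefore costs $\kappa c\le g$ per unit, whatever the value of $c$. The first term of (1) keeps the expected reward for passing unchanged, and the second buys additional quality. The population enters the design only through $\lambda$, which is raised until the second term spends $B$.

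The lottery turns away most agents when $\kappa$ is small. The next theorem shows that no more elaborate procedure has a better guarantee.

**Theorem 3.2.** *For every $\kappa\in(0,1]$, $A\ge0$ and $\varepsilon>0$, there are a threshold instance and a budget $B$ with $\mathrm{OPT}(B)=1$ such that every mechanism with $\mathrm{Sub}(G)\le B+A$ has $\triangle Q(G)\le1-e^{-\kappa}+\varepsilon$. Consequently,*
$$R_2(\kappa,\infty)=R_\infty(\kappa,\infty)=1-e^{-\kappa}.$$

A single-test mechanism may also use lotteries. However, the agent then chooses its gaming and its improvement with the same information, and this is very costly for the designer.

**Theorem 3.3.** *For $\kappa\in(0,1)$ and $1<H<\infty$,*
$$\tfrac12H^{-1/\kappa}\le R_1(\kappa,H)\le H^{1-1/\kappa}.$$
*In particular, $R_1(\kappa,\infty)=0$.*

For example, let gaming be twenty times cheaper than improvement, and let costs vary by a factor of two. The single-test guarantee is below $2\cdot10^{-6}$, while the retake lottery guarantees more than $0.048$.

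When the spread is bounded, the designer can sometimes do better by tolerating some gaming.

**Theorem 3.4.** *For $\kappa\in(0,1]$ and $1<H<\infty$, let $X=\sqrt{\kappa/\ln H}$. Then*
$$\max\Big\{1-e^{-\kappa},\ \frac{\min\{1,X\}}{64}\Big\}\le R_2(\kappa,H)\le R_\infty(\kappa,H)\le\min\{1,\ \kappa+2X\}.$$

For fixed $H$, the second test thus reduces a loss that is exponential in $1/\kappa$ to one of order $1/\sqrt\kappa$. Further tests improve the guarantee by at most a constant factor.

## 4 BUDGET BALANCE AND DEMOGRAPHIC GROUPS

We now remove the additive excess in the budget, using the three-party system of Jin et al. (2022). A third party pays the subsidies and taxes the principal by at most the increase in accuracy. We also allow outside funds $B\ge0$; their setting is $B=0$. A mechanism is *budget balanced* if its subsidy is at most $B$ plus the increase in accuracy. Its *subsidy surplus* $S(G)$ is the increase in accuracy minus the subsidy.

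Consider a threshold instance with $\kappa<1$. Without subsidies, the agents with $0<c(\tau-r)\le1/\kappa$ game. If their mass is $m$, accuracy is $1-m$. The tax is then at most $m$, so even an informed third party gains at most $\mathrm{OPT}(B+m)$.

**Theorem 4.1.** *In every threshold instance with $\kappa<1$:*

1. *The retake lottery with $p=0$ has accuracy $1$, surplus $\kappa m$ and quality gain $\kappa m$. Every agent obtains exactly $u_C$.*
2. *For every $B\ge0$, some retake lottery with a fixed price is IR and budget balanced, has accuracy $1$, and satisfies $\triangle Q\ge\frac{\kappa}{1+\kappa}\mathrm{OPT}(B+m)$.*

The first mechanism needs no knowledge of the population other than $\kappa$. By Theorem 3.2 with $A=1$, the fraction in the second part cannot be raised above $1-e^{-\kappa}$. The two fractions differ by $O(\kappa^2)$.

The hard instances of Section 3 have costs that are large compared with the value of acceptance. Single-test mechanisms also fail at the scale of that value.

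**Theorem 4.2.** *Let $\kappa<1$, $0<\eta<\min\{1,1/\kappa-1\}$ and $m=\eta(1-\kappa)/7$. For every $\varepsilon>0$, there is a threshold instance with three types, improvement costs in $[1-\eta,1+\eta]$ and gaming mass $m$, in which every IR single-test mechanism satisfies*
$$S(G)+(1-\kappa)\triangle Q(G)\le\varepsilon/2 .$$

Without outside funds, budget balance requires $S(G)\ge0$. A single test then yields arbitrarily little surplus and quality gain, while the lottery yields $\kappa m$ of each.

**Demographic Groups.** The lottery does not use the sensitive attribute, and groups may differ arbitrarily in endowment and cost level. In threshold instances, its decisions equal the post-response labels, so the equal opportunity gap is zero whenever it is defined. If group membership is verifiable, Theorem 3.1 can be applied within each group. For any division of the budget into positive shares, every group then obtains a fraction $1-e^{-\kappa}$ of its own informed optimum. The total excess remains at most $1-\kappa$ per capita.

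## A SUPPLEMENTARY MATERIALS FOR SECTION 2

This appendix derives the incentive constraints behind all the impossibility results. In a threshold instance, write an unqualified type as $(c,d)$, where $d=\tau-r>0$. The informed designer can qualify it for compensation $u_C-1+cd\le cd$.

Fix a mechanism with finite expected subsidy. For each type, let $Y$ be its expected decision plus subsidy, $q$ its probability of qualifying, and $e=\sum_k(a^k+\kappa b^k)$ its weighted effort. Its utility is $U=Y-c\,\mathbb E[e]$. Doing nothing is always possible, and $\mathbb E[e]\ge dq$. Hence
$$U\ge0,\qquad Y\ge U+cd\,q,\qquad \mathbb E[Y]\le\mathrm{Sub}(G)+1,\tag{2}$$
where the last expectation is over types.

**Lemma A.1.** *Let $(c,d)$ and $(c',d')$ be types with $d'\ge d$.*

*(i) In any mechanism, if $c'\le c$, then*
$$U'\ge U+(c-c')\,d\,q-\kappa c'(d'-d).\tag{3}$$

*(ii) In a single-test mechanism, let $u$ be the expected utility of $(c,d)$ conditional on its information and its action at the moment it acts. Then $u\ge0$ almost surely, and*
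$$U'\ge\mathbb E\Big[\big(u+(c-c')e-\kappa c'(d'-d)\big)_+\Big].\tag{4}$$

*Proof.* Type $(c',d')$ can add $d'-d$ units of gaming at the first test and otherwise follow the strategy of $(c,d)$. The transcript has the same distribution, so this yields $Y-c'\mathbb E[e]-\kappa c'(d'-d)$. This proves (i).

With a single test, no cost is sunk before the agent acts, so optimality gives $u\ge0$. Type $(c',d')$ can simulate $(c,d)$ up to that moment. It can then either complete the imitation or do nothing, whichever is better. This proves (ii). □

## B SUPPLEMENTARY MATERIALS FOR SECTION 3

### B.1 The Retake Lottery

Fix a type and define
$$\psi_p(a)=\frac{f(r+a)}{\kappa}+p\,[l(r+a)-l(r)]-ca,\qquad \Psi(p)=\max_{a\ge0}\psi_p(a).$$
The maximum exists because $\psi_p$ is upper semicontinuous and tends to $-\infty$. Let $a(p)$ be the largest maximizer, and let $v(p)=l(r+a(p))-l(r)$. Both are nondecreasing in $p$, because $l$ is nondecreasing. The function $\Psi$ is convex and $1$-Lipschitz, with subgradient $v(p)$ at $p$. Therefore
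$$\Psi(p)-\Psi(0)=\int_0^pv(y)\,dy.\tag{5}$$

**Lemma B.1.** *In a retake lottery with any bounded price distribution, it is optimal to do nothing at the first test and, after winning with price $p$, to improve by a maximizer of $\psi_p$ without gaming. The mechanism is IR. If $g>\kappa c$, every strategy that games with positive probability is strictly worse.*

*Proof.* Consider first-test actions $(a^1,b^1)$ and second-test actions $(a^2,b^2)$, where the latter may depend on $p$. Put $\alpha=a^1+b^1+a^2$. The terms in $f(z^1)$ cancel, so the agent's utility is the expectation over $p$ of
$$(1-\kappa)f(r+\alpha)+\kappa f(r+\alpha+b^2)+\kappa p\,[l(r+\alpha)-l(z^1)]-ca^1-gb^1-\kappa ca^2-\kappa gb^2 .$$
We have $l(z^1)\ge l(r)$, $c\ge\kappa c$ and $g\ge\kappa c$. Since $l$ is nondecreasing, the expression is at most
$$\kappa\big[(1-\kappa)\psi_p(\alpha)+\kappa\,\psi_p(\alpha+b^2)\big]\le\kappa\Psi(p).$$
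The stated strategy attains $\kappa\Psi(p)$ for every $p$. If $g>\kappa c$, the bound is strict whenever $b^1>0$ or $b^2>0$. Finally, the agent can obtain $u_C$ by playing its unsubsidized best response at the first test and nothing afterwards. □

**Lemma B.2.** *Let $(a^*,b^*)$ have compensation $s$ and gain $v^*=l(r+a^*)-l(r)$. Then $\int_0^pv(y)\,dy\ge pv^*-s$ for all $p\ge0$.*

*Proof.* It suffices to find $a\ge a^*$ with $\Psi(0)-\psi_0(a)\le s$. Indeed, we then have $\Psi(p)\ge\psi_p(a)\ge\Psi(0)-s+pv^*$, and (5) applies.

Let $a_0=a(0)$. If $a_0\ge a^*$, take $a=a_0$. Otherwise, put
$$D=f(r+a^*+b^*)-f(r+a_0)-gb^* .$$
Since $u_C\ge f(r+a_0)-ca_0$, we have $s\ge c(a^*-a_0)-D$.

If $D\le0$, take $a=a^*$. Then $\Psi(0)-\psi_0(a)\le c(a^*-a_0)\le s$.

If $D>0$, take $a=a^*+b^*$. Then
$$\Psi(0)-\psi_0(a)=c(a^*-a_0)+cb^*-\frac{D+gb^*}{\kappa}\le c(a^*-a_0)-D\le s.\qquad\square$$

*Proof of Theorem 3.1.* The price density integrates to $-\ln(1-\rho)/\kappa=1$. Lemma B.1 gives IR and part 1.

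Let $\bar v(p)$ be the population average of $v(p)$. The quality gain and the spending on the second term of (1) are
$$\triangle Q=\int_0^{\rho\lambda}\frac{\bar v(p)}{\lambda-p}\,dp,\qquad 
\beta(\lambda)=\int_0^{\rho\lambda}\frac{p\,\bar v(p)}{\lambda-p}\,dp=\lambda\int_0^\rho\frac{y\,\bar v(\lambda y)}{1-y}\,dy .$$
Average Lemma B.2 over an informed assignment with $\mathbb E[s]\le B$, and take the supremum over such assignments. This gives
$$\triangle Q-\frac{\beta(\lambda)}\lambda=\frac1\lambda\int_0^{\rho\lambda}\bar v(p)\,dp\ \ge\ \rho\,\mathrm{OPT}(B)-\frac B\lambda.\tag{6}$$

If $\bar v\equiv0$, letting $\lambda\to\infty$ shows that $\mathrm{OPT}(B)=0$, and any $\lambda$ works. Otherwise, $\beta(\lambda)\to\infty$ as $\lambda\to\infty$, and $\beta(\lambda)\to0$ as $\lambda\to0$. Since $\bar v$ is bounded and monotone, $\beta$ is continuous by dominated convergence. Choose $\lambda$ with $\beta(\lambda)=B$. Then (6) is part 3.

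The first term of (1) costs $(1-\kappa)\mathbb E[f(r+a(p))-f(r)]\le(1-\kappa)\mathbb E[1-f(r)]$. This proves part 2. □

**Remark 1.** The guarantee degrades gradually if a mass $\varepsilon$ of agents violates $g\ge\kappa c$. In expectation, each violator collects at most $1-\kappa$ from the first term of (1) and at most $\kappa\mathbb E[p]=\lambda(\kappa-\rho)$ from the second. Compute $\beta$ over the other agents, and choose $\lambda$ with $\beta(\lambda)+\varepsilon\lambda(\kappa-\rho)=B$. The subsidy is at most $B+1-\kappa$. The violators contribute at most $\varepsilon$ to the benchmark, so (6), applied to the other agents, gives $\triangle Q\ge\rho\,\mathrm{OPT}(B)-\kappa\varepsilon$.

### B.2 Optimality Among All Mechanisms

*Proof of Theorem 3.2.* Fix integers $n$ and $J$ and a scale $\Lambda>0$. For $i=1,\dots,n$, let
$$\gamma_i=\frac{i\rho}n,\qquad C_i=\Lambda\gamma_i,\qquad M_i=\frac{e^{-\kappa}}{1-\gamma_i},\qquad m_i=M_i-M_{i-1},$$
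with $M_0=0$. Note that $M_n=1$.

For $k=1,\dots,J^2$, type $(i,k)$ has $d=2^k$, $c=C_i2^{-k}$ and mass $m_i/J^2$. Let $\bar\gamma=\sum_im_i\gamma_i$ and $B=\Lambda\bar\gamma$. The informed designer can qualify everyone, so $\mathrm{OPT}(B)=1$. Consider a mechanism with $\mathrm{Sub}(G)\le B+A$.

*Step 1: the budget limits the types with $i\ge2$.* This is the usual summation of information rents (Myerson, 1981). By (3),
$$U_{i,k}\ge U_{i+1,k}+(C_{i+1}-C_i)q_{i+1,k}.$$
Together with (2), this gives, for every $k$,
$$\sum_im_iY_{i,k}\ \ge\ \sum_{i\ge2}(M_iC_i-M_{i-1}C_{i-1})\,q_{i,k}\ =\ \Lambda\sum_{i\ge2}m_iq_{i,k}.$$
The equality holds because $M_i\gamma_i=M_i-e^{-\kappa}$. Let $\bar q$ be the average of $q_{1,k}$ over $k$. Averaging over $k$ gives
$$\triangle Q\le m_1\bar q+\bar\gamma+(A+1)/\Lambda.\tag{7}$$

*Step 2: gaming limits the types with $i=1$.* Apply (3) to type $(1,k+1)$ imitating type $(1,k)$:
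$$U_{1,k+1}\ge U_{1,k}+\frac{C_1}2\,(q_{1,k}-\kappa).\tag{8}$$
Let $W=(B+A+1)/m_1$, which does not depend on $J$. By (2), $\sum_kU_{1,k}\le J^2W$. Hence some $k^*$ among the last $J$ indices has $U_{1,k^*}\le JW$.

Summing (8) over $k<k^*$ gives $\sum_{k<k^*}(q_{1,k}-\kappa)\le2JW/C_1$. At most $J$ indices remain, so
$$\bar q\le\kappa+\frac{2W/C_1+1}{J}.\tag{9}$$

*Step 3: limits.* As $n\to\infty$, we have $m_1\to e^{-\kappa}$ and
$$\bar\gamma\to\int_0^\rho y\;d\Big(\frac{e^{-\kappa}}{1-y}\Big)=\rho-\kappa e^{-\kappa}.$$
Thus $\kappa m_1+\bar\gamma\to\rho$. Choose $n$, then $\Lambda$, then $J$ large enough. By (7) and (9), $\triangle Q\le\rho+\varepsilon$. The matching guarantee is Theorem 3.1. □

### B.3 Preliminaries for Bounded Spread

For the constructions in Sections B.4 and B.5, rescale the score so that $c\in[1,H]$. Pay every agent $1-f(z)$, where $z$ is its last observed score. This costs at most $1$, ensures IR, and makes incentives the same as if $f$ were constant. We spend at most $B'=B+1$ on other payments, so $A=2$ suffices.

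A *plan* assigns each type an improvement $\delta_t\ge0$, after splitting types into finitely many copies if needed. Its value is $\mathbb E[l(r+\delta_t)-l(r)]$ and its cost is $\mathbb E[c\delta_t]$. Since $ca^*\le s+1$, there are plans of cost at most $B'$ with value arbitrarily close to $\mathrm{OPT}(B)$. We may assume this value is positive. We use two operations.

**Trimming.** For an interval $I=[x,x+\delta]$, write $\Delta(I)=l(x+\delta)-l(x)$. Take a plan of value at least $V>0$ and cost at most $C$. Call $t$ the *owner* of $I_t=[r,r+\delta_t]$ if $\delta_t>0$ and
$$c\,\delta_t\le(2C/V)\,\Delta(I_t).\tag{10}$$
Other types contribute value at most $V/2$, so owners contribute at least $V/2$.

**Rationing.** Suppose an offer has gain at least $\Gamma$ and spends at most $\mu$ per unit of gain. Open it with a suitable probability, and announce the outcome before the first test. This yields gain at least $\min\{\Gamma,B'/\mu\}$ within budget $B'$.

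### B.4 Single-Test Mechanisms

*Proof of Theorem 3.3, upper bound.* Fix an integer $K$ and $\varepsilon\in(0,1)$. Let
$$\gamma=H^{1/K},\qquad \alpha=1+(1-\varepsilon)(\gamma-1)/\kappa .$$
For $k=0,\dots,K$, type $k$ has $c_k=\Lambda\gamma^{-k}$ and $d_k=\alpha^k$. The spread is $H$.

Whenever type $k$ qualifies, $e\ge d_k$. Hence (4) gives
$$U_{k+1}\ge q_k\,c_{k+1}d_k\,[(\gamma-1)-\kappa(\alpha-1)]=\varepsilon(\gamma-1)\,c_{k+1}d_k\,q_k .$$
Choose positive masses summing to $1$ such that
$$m_{k+1}\,\varepsilon(\gamma-1)\,c_{k+1}d_k\ge m_k\,c_Kd_K\qquad(k<K).$$
They can be chosen independently of $\Lambda$. By (2),
$$B+A+1\ \ge\ \sum_{k<K}m_{k+1}U_{k+1}+m_Kc_Kd_Kq_K\ \ge\ c_Kd_K\,\triangle Q .$$
Take $B=m_0\Lambda$, so that $\mathrm{OPT}(B)\ge m_0$. Letting $\Lambda\to\infty$ shows that $R_1\le(\gamma/\alpha)^K$. As $K\to\infty$, this tends to $H^{1-(1-\varepsilon)/\kappa}$. Finally, let $\varepsilon\to0$. □

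*Proof of Theorem 3.3, lower bound.* Trim a plan of value $V$ and cost at most $B'$. An agent may name one owned interval $I=[x,x+\delta]$. It receives
$$\Pi(a)=H\delta^\kappa a^{1-\kappa}\quad\text{if}\quad \delta\le a\le H^{1/\kappa}\delta,\quad z-a\le x,\quad z\ge x+\delta .$$
A recipient must have $r\le x$. Put $d=x+\delta-r$. Given $a$, the least gaming that meets the conditions is $(d-a)_+$.

We claim that gaming is unnecessary. Suppose that $y=d/a>1$ and that the payment covers the agent's costs. By the weighted AM–GM inequality,
$$\Pi(a)\ge ca(1-\kappa+\kappa y)\ge ca\,y^\kappa .$$
Thus $\Pi(d)=y^{1-\kappa}\Pi(a)\ge cd\ge d$, which implies $d\le H^{1/\kappa}\delta$. So improving by $d$ is allowed. Moreover,
$$\Pi(d)-\Pi(a)\ge ca(1-\kappa+\kappa y)(y^{1-\kappa}-1)\ge ca\,[y-(1-\kappa+\kappa y)]=(1-\kappa)c(d-a).$$
This is at least $(c-g)(d-a)$, so improving by $d$ is weakly better.

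We may therefore assume that every recipient truly crosses its interval. It gains at least $\Delta(I)$. By (10), it is paid at most $H^{1/\kappa}\delta\le(2B'H^{1/\kappa}/V)\Delta(I)$.

An owner's payoff from its own interval is
$$\delta_t\max_{1\le y\le H^{1/\kappa}}(Hy^{1-\kappa}-cy)\ge0,$$
and no shorter interval gives more. It thus improves by at least $\delta_t$, so the total gain is at least $V/2$. Rationing leaves a gain of at least $\frac12H^{-1/\kappa}V$. □

### B.5 Two or More Tests with Bounded Spread

*Proof of Theorem 3.4, upper bound.* Any one-type instance with $\mathrm{OPT}(B)=1$ shows that $R_\infty\le1$.

For the other bound, fix an integer $K$, $D\ge1$ and $m\in(0,1)$, and let $\gamma=H^{1/K}$. For $0\le k<K$, type $k$ has $c=\Lambda\gamma^{-k}$, $d=\gamma^k$ and mass $m/K$. Type $K$ has $c=\Lambda\gamma^{-K}$, $d=D\gamma^K$ and mass $1-m$. With $B=m\Lambda$, we have $\mathrm{OPT}(B)\ge m$.

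Let $\bar q$ be the average of $q_0,\dots,q_{K-1}$. Summing (3) along consecutive types gives
$$U_K/\Lambda\ge K(1-1/\gamma)(\bar q-\kappa)-\kappa(D-1).$$
Put $\xi=1+(A+1)/(m\Lambda)$. By (2), $(1-m)(U_K/\Lambda+Dq_K)\le m\xi$. Therefore
$$\frac{\triangle Q}{m}=\bar q+\frac{1-m}{m}q_K\le\kappa+\frac{\kappa(D-1)+m\xi/(1-m)}{K(1-1/\gamma)}+\frac\xi D .$$
Let $\Lambda\to\infty$, then $m\to0$, then $K\to\infty$. Since $K(1-1/\gamma)\to\ln H$, we obtain $R_\infty\le\kappa+X^2(D-1)+1/D$. Taking $D=\max\{1,1/X\}$ gives $R_\infty\le\kappa+2X$. □

For the lower bound, we use an offer $O(\pi,\omega,j)$ with $\pi\in(0,1]$, $\omega\le H$ and $j\in\{1,2\}$. It is defined on a finite list of owned intervals. An agent applies for one listed interval $[x,x+\delta]$ by showing $z^1=x$ with $a^1=0$. With probability $\pi$, it is then offered $\omega j\delta$ for improving by $j\delta$.

Agents with $c>\omega$ do not apply. Every applicant has $r\le x$ and a nonnegative payoff, so
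$$\kappa c\,(x-r)\le\pi(\omega-c)j\delta.\tag{11}$$
A listed owner with $c\le\omega$ can apply for its own interval at no cost, and no shorter interval gives more. It therefore applies for an interval at least as long as its own. If selected, it gains at least $\Delta(I_t)$.

Define $\pi_0=\kappa$ if $H\ge2$, and $\pi_0=\min\{1,\kappa/(2(H-1))\}$ if $H<2$.

**Lemma B.3.** *Given a plan of value at least $V>0$ and cost at most $C$, some two-test offer spends at most $B'$ and gains at least $\min\{\pi_0V/2,\ B'V/(8C)\}$.*

*Proof.* If $H\ge2$, use the retake lottery for constant $f$ with the fixed price $p=2C/V$. Lemma B.2 and monotonicity of $\bar v$ give $p\,\bar v(p)\ge pV-C$. The gain $\kappa\bar v(p)$ is thus at least $\kappa V/2$, and each unit costs $p$. Now ration.

If $H<2$, trim the plan and use $O(\pi_0,H,2)$. By (11), every applicant has $x-r\le\delta$. An improvement of $2\delta$ therefore crosses the named interval $I$. By (10), the payment is $2H\delta\le(8C/V)\Delta(I)$. The owners alone gain at least $\pi_0V/2$. Now ration. □

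*Proof of Theorem 3.4, lower bound.* Theorem 3.1 gives $R_2\ge1-e^{-\kappa}$. For the other term, we try an offer that may attract gaming. If it overspends, its applicants themselves form a large supply of improvement, which we buy using Lemma B.3. The designer knows the type distribution, so it makes this choice before publishing the mechanism.

Trim a plan of value $V$ and cost at most $B'$. Cover $[1,H]$ by $J=\lceil\log_2H\rceil$ ranges $[\omega/2,\omega]$ with $\omega\le H$. The owners whose costs lie in one of these ranges contribute at least $V/(2J)$. List their intervals. By (10), each satisfies $\omega\delta\le(4B'/V)\Delta(I)$.

The offer $O(\pi,\omega,1)$ gains at least $\pi V/(2J)$. It spends $\pi T$, where $T=\mathbb E[\omega\delta\,\mathbf 1\{\text{applies}\}]$. If $\pi T\le B'$, use it.

Otherwise, form a new plan that takes each applicant from $r$ to the right endpoint $x+\delta$ of its chosen interval. This plan has value at least $TV/(4B')$, which exceeds $V/(4\pi)$. By (11) and $\omega/H\le c\le\omega$, its cost is at most $\Phi T$, where
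$$\Phi=1+\frac{\pi(1-1/H)}\kappa .$$
Apply Lemma B.3 to the new plan. Combining the two cases gives, for every $\pi\in(0,1]$,
$$R_2\ge\min\Big\{\frac\pi{2J},\ \frac{\pi_0}{8\pi},\ \frac1{32\Phi}\Big\}.\tag{12}$$

It remains to choose $\pi$.

- If $H\ge2$ and $\kappa\ln H\ge1$, then $X\le\kappa$. The bound $1-e^{-\kappa}\ge\kappa/2$ already suffices.
- If $H\ge2$ and $\kappa\ln H<1$, take $\pi=\sqrt{\kappa\ln H}=\kappa/X$. Since $J\le3\ln H$, the first two terms of (12) are at least $X/6$ and $X/8$. Also, $\Phi\le1+1/X$.
- If $H<2$, take $\pi=\min\{1,X\}$. Here $J=1$. From $H-1\le2\ln H$, we get $\pi_0\ge\pi^2/4$, so the first two terms are at least $\pi/32$. From $1-1/H\le\ln H$, we get $\Phi\le1+1/X$.

In the last two cases, $1/(32\Phi)\ge\min\{1,X\}/64$. This completes the proof. □

## C SUPPLEMENTARY MATERIALS FOR SECTION 4

*Proof of Theorem 4.1.* By Lemma B.1, a fixed-price lottery is IR and no agent games. Since $f=l$ is a threshold function, accuracy is $1$.

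For an unqualified agent, let $C=c(\tau-r)$. A winner who improves to $\tau$ is accepted and receives $\sigma=1/\kappa-1+p>0$. It does so if $C<\sigma+1$, and it is indifferent if $C=\sigma+1$. Let $n$ be the mass of agents who would improve after winning. The gain is $\kappa n$ and the subsidy is $\kappa\sigma n$.

At $p=0$, with ties broken towards improvement, we have $n=m$. The subsidy is $(1-\kappa)m$ and accuracy rises by $m$. Each agent obtains $\kappa\Psi(0)=\max_a\,[f(r+a)-\kappa ca]=u_C$. This proves part 1.

Part 2 is trivial if everyone is qualified. Otherwise, raising $p$ and splitting indifferent agents makes the subsidy take every value of at least $(1-\kappa)m$. Choose it so that $\kappa\sigma n=B+m$. The mechanism is then budget balanced.

Every unqualified agent outside the mass $n$ has $C\ge\sigma+1$. Qualifying it costs the informed designer at least $C-1\ge\sigma$. As in the usual analysis of a uniform procurement price,
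$$\mathrm{OPT}(B+m)\le n+\frac{B+m}\sigma=(1+\kappa)n .$$
The lottery gains $\kappa n$, which proves part 2. □

*Proof of Theorem 4.2.* Type $0$ has $c=d=1$ and mass $m$. Types $+$ and $-$ have
$$c_\pm=1\pm\eta,\qquad d_\pm=\frac{1+\varepsilon}{\kappa c_\pm}>1,$$
and each has mass $\mu=(1-m)/2\in[3/7,1/2]$. Without subsidies, only type $0$ games, and it obtains $1-\kappa$.

Fix an IR single-test mechanism. Let $e$ be the weighted effort of type $0$, and put $D=\mathbb E|e-\kappa|$. Qualifying requires $e\ge1$, so
$$q_0\le D/(1-\kappa).\tag{13}$$

Apply (4) to types $\pm$ imitating type $0$. The expression inside the positive part is
$$u-(1-\kappa)-\varepsilon\mp\eta(e-\kappa).$$
The sum of the two positive parts is at least the larger of the two expressions. IR gives $\mathbb E[u]=U_0\ge1-\kappa$. Hence
$$U_++U_-\ge\eta D-\varepsilon.\tag{14}$$

For any type, the probability of error is at least the probability of acceptance minus $q$. Its error plus its subsidy is therefore at least $Y-q$. For type $0$,
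$$Y_0-q_0=U_0+\mathbb E[e]-q_0\ge1-D-q_0 .$$
For the other types, (2) gives $Y_\pm-q_\pm\ge U_\pm+(1/\kappa-1)q_\pm$. The surplus is $m$ minus the total error and subsidy. Using (14),
$$S(G)\le m(D+q_0)-\mu\big[\eta D-\varepsilon+(1/\kappa-1)(q_++q_-)\big].$$
By the choice of $m$ and (13),
$$\mu\eta D\ge\frac{3mD}{1-\kappa}\ge m(D+2q_0).$$
Substituting this bound gives
$$S(G)\le\frac\varepsilon2-mq_0-\mu(1/\kappa-1)(q_++q_-)\le\frac\varepsilon2-(1-\kappa)\triangle Q(G).\qquad\square$$
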